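# Regenerative block-bootstrap without Cramér's condition: the exact threshold away from the origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regenerative block-bootstrap (RBB) of Bertail & Clémençon estimates the law of the studentized mean of an atomic Markov chain at essentially the rate $n^{-1}$, under Cramér's condition on the block sums. No chain with a countable state space satisfies that condition. We determine how far it can be weakened.

Let $d(t)$ measure the distance of the block sums from a lattice of span $2\pi/t$, allowing a shift proportional to the block length. We consider aperiodic chains with eight block moments, an integrable first hitting time, and blocks that can be cut into two conditionally independent nondegenerate parts. The RBB error is $O_P(n^{-1})$ outside every neighbourhood of the origin if and only if $d(t)\ge \exp(-o(t^2))$. Otherwise no rate $n^{-1/2-\gamma}$, $\gamma>0$, holds outside every such neighbourhood. For integer-valued functions the error is at least of order $n^{-1/2}$ on every interval.

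The RBB can also be more accurate than the i.i.d. bootstrap. For i.i.d. data with values $0,1,\sqrt2$, its error away from the origin is $O_P(n^{-1})$, while that of Efron's bootstrap-$t$ is at least of order $n^{-3/4}$ for infinitely many $n$.

*Keywords:* Bootstrap, Markov chain, regenerative process, Edgeworth expansion, Diophantine approximation.

## 1 Introduction

### 1.1 Bootstrap accuracy for discrete data

Building on Datta & McCormick (1993), Bertail & Clémençon (2006) resample the excursions of a Markov chain from an atom until the resampled path reaches the observed length. Their Theorem 3.1 bounds the error for the studentized mean by $O_P(n^{-1}\log n)$, and the journal version removes the logarithm. The underlying expansions, due to Malinovskii (1987) and Bertail & Clémençon (2004), require Cramér's condition.

Countable chains are the most natural field of application, since every state is an atom. But their block sums are discrete, so the characteristic function is almost periodic and Cramér's condition always fails.

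Earlier work without Cramér's condition is of three kinds.

- Non-lattice conditions give errors $o(n^{-1/2})$ with no further rate. See Bloznelis & Putter (2003) for Student's statistic, and Datta & McCormick (1995) for Markov chains. The latter also distinguish rational from irrational parameters.
- Polynomial Diophantine conditions give polynomial rates. See Decrouez & Hall (2013), Angst & Poly (2017) and Song (2018) for independent data, and Fernando & Liverani (2021) for unstudentized sums along Markov chains.
- Oscillating terms limit the accuracy. See Singh (1981) for the lattice bootstrap, Dolgopyat & Fernando (2023) for generic discrete sums, and Götze & van Zwet (2006) for a self-normalized lattice sum.

We give a condition that is both necessary and sufficient for the rate $n^{-1}$ away from the origin. It is much weaker than any polynomial Diophantine condition. The region covered contains the quantiles used for confidence limits.

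### 1.2 On the smoothing effect of regenerative studentization

At the point $x$, the random denominator of a studentized mean perturbs the unnormalized sum by an amount of order $|x|$. This can damp an oscillation of frequency $t$ by a factor $\exp(-ct^2x^2)$. Such damping appears in the example of Götze & van Zwet (2006), the closest precursor of this work.

For Student's statistic the effect is unreliable. We show that, for three-point data, the denominator creates resonances away from the origin. Regenerative blocks behave differently. By the Markov property a block sum splits into two conditionally independent parts, and its square contains their product, which no additive functional can cancel. We isolate this product by Weyl differencing, as used for quadratic statistics by Götze (1979) and Bentkus & Götze (1996).

Only frequencies $|t|\lesssim\sqrt{\log n}$ then need an arithmetic assumption, which explains the scale $\exp(-t^2)$. The lower bound shows that this assumption is needed and that resampling does not reproduce the surviving oscillations.

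### 1.3 Outline

Section 2 fixes the notation. Section 3 states the upper and lower bounds and the comparison with Efron's bootstrap. Section 4 gives two examples, and Section 5 contains the proofs.

## 2 Theoretical background

### 2.1 Notation and definitions

Let $X$ be an aperiodic positive Harris recurrent chain with initial law $\nu$, invariant law $\mu$ and a known accessible atom $A$. Let $\tau_A=\tau_A(1)<\tau_A(2)<\cdots$ be the times $i\ge1$ at which $X_i\in A$. The blocks $\mathcal B_j=(X_{\tau_A(j)+1},\dots,X_{\tau_A(j+1)})$, $j\geq1$, are i.i.d. and independent of $\tau_A$.

For a $\mu$-integrable function $f$, let $f(\mathcal B_j)$ be the sum of $f$ over the block. Let $\ell_j$ be its length, and put
$$\xi_j=f(\mathcal B_j)-\mu(f)\ell_j .$$
The law of $(\xi,\ell)=(\xi_1,\ell_1)$ is denoted by $F$. We have $E\xi=0$, and we set
$$\alpha=E\ell,\qquad \sigma^2=\frac{E\xi^2}{\alpha},\qquad b=\frac{E(\xi\ell)}{\alpha\sigma},\qquad \kappa=\frac{E\xi^3}{\alpha\sigma^3}-3b. \tag{1}$$

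We write $\|\cdot\|$ for the $L^2$ norm, $\Phi$ and $\phi$ for the standard normal distribution function and density, and $\langle u\rangle$ for the distance from $u$ to $\mathbb Z$. Intervals always have positive length. Variables $V_n\ge0$ are *bounded away from zero in probability* if $\lim_{\varepsilon\downarrow0}\limsup_nP(V_n<\varepsilon)=0$.

### 2.2 The regenerative block-bootstrap

Let $n_A$ be the total length of the complete blocks in $X_1,\dots,X_n$. With sums over these blocks, put
$$\mu_n=\frac{\sum_j f(\mathcal B_j)}{n_A},\qquad \sigma_n^2=\frac{\sum_j\{f(\mathcal B_j)-\mu_n\ell_j\}^2}{n_A},\qquad T_n=\frac{\sqrt{n_A}\,(\mu_n-\mu(f))}{\sigma_n}.$$
Undefined statistics are set to zero.

The RBB draws observed complete blocks with replacement until their total length exceeds $n$, and discards the last draw. It then computes the same statistic $T_n^*$, centred at $\mu_n$. Let $H_\nu$ be the distribution function of $T_n$, and $H_{RBB}$ that of $T_n^*$ given the data. We study
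$$\Delta_n(I)=\sup_{x\in I}|H_{RBB}(x)-H_\nu(x)|,$$
in particular on the sets $O_a=\{x:|x|\ge a\}$.

## 3 Second order accuracy without Cramér's condition

### 3.1 Assumptions and preliminary remarks

$\mathcal H_1$: $E(\xi^8+\ell^8)<\infty$ and $E_\nu\tau_A<\infty$.

This is implied by the moment assumptions of Bertail & Clémençon for the studentized mean. For the second assumption, start the chain in $A$. Take an independent time $\rho$ with $P(\rho=k)=2^{-k}$, $k\ge1$. On $\{\rho<\tau_A\}$ put
$$\xi'=\sum_{i=1}^{\rho}\{f(X_i)-\mu(f)\},\qquad \xi''=\sum_{i=\rho+1}^{\tau_A}\{f(X_i)-\mu(f)\}.$$

$\mathcal H_2$: The event $\{\rho<\tau_A\}$ has positive probability. Conditionally on it, with positive probability neither the law of $\xi'$ given $X_\rho$ nor the law of $\xi''$ given $X_\rho$ is a point mass.

**Remark 3.1** For an irreducible countable chain, $\mathcal H_2$ holds whenever some closed path of positive probability avoids $A$ and has $f$-average different from $\mu(f)$. Indeed, inserting that loop before or after time $\rho$ changes $\xi'$ or $\xi''$ respectively.

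Define
$$d(t)=\min_{\theta}\|1-e^{i(t\xi+\theta\ell)}\|,\qquad \omega=\limsup_{t\to\infty}\frac{\log(1/d(t))}{t^2}\in[0,\infty].$$
The function $d$ is unchanged if $\xi$ is replaced by $f(\mathcal B_1)$. We shall often use
$$\|1-e^{i(\eta\pm\eta')}\|\le\|1-e^{i\eta}\|+\|1-e^{i\eta'}\|,\qquad \|1-e^{i\eta}\|\le\|\eta\|. \tag{2}$$
It follows that the even function $d$ is Lipschitz, and that $d(mt)\le m\,d(t)$ for integers $m\ge1$.

**Remark 3.2** Cramér's condition implies $\liminf_{t\to\infty} d(t)>0$, hence $\omega=0$. Suppose that $d(t_k)\to0$ with $t_k\to\infty$, and let $\theta_k$ be minimizers. Take integers $M_k\to\infty$ with $M_kd(t_k)\to0$. Dirichlet's theorem gives $1\le m_k\le M_k$ with $\langle m_k\theta_k/2\pi\rangle\le1/M_k$. By (2), $Ee^{im_kt_k\xi}\to1$, so Cramér's condition fails.

### 3.2 Main asymptotic results

The constants $C_*,c_*\in(0,\infty)$ below depend only on the chain, $\nu$, $A$ and $f$.

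**Theorem 3.1** *Assume $\mathcal H_1$, $\mathcal H_2$ and $\omega<\infty$. For every $a>0$ with $a^2>C_*\omega$, uniformly in $x\in O_a$,*
$$H_\nu(x)=\Phi(x)+n^{-1/2}\Big\{\frac{\kappa}{6}(2x^2+1)+b\Big\}\phi(x)+O(n^{-1}), \tag{3}$$
*and $\Delta_n(O_a)=O_{P_\nu}(n^{-1})$.*

**Theorem 3.2** *Assume $\mathcal H_1$ and $\mathcal H_2$, and let $0<\gamma\le1/4$.*

*(i) If $I\subset[-a,a]$ is an interval and $a^2<c_*\gamma\omega$, then along a subsequence*
$$P_\nu\big(\Delta_n(I)\ge n^{-1/2-\gamma}\big)\to1. \tag{4}$$
*When $\omega=\infty$, this holds for every interval.*

*(ii) Suppose that $d(t_0)=0$ for some $t_0>0$, as is the case when $f$ is integer-valued. Then $\sqrt n\,\Delta_n(I)$ is bounded away from zero in probability, for every interval $I$.*

*(iii) If $\liminf_{t\to\infty}t^Bd(t)=0$ for every $B$, then for every neighbourhood $I$ of the origin, (4) holds along a subsequence.*

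Taking $I=[a/2,a]$ with $a$ small in (i) gives the exact threshold.

**Corollary 3.3** *Under $\mathcal H_1$ and $\mathcal H_2$, the following are equivalent.*

1. *$\omega=0$.*
2. *$\Delta_n(O_a)=O_{P_\nu}(n^{-1})$ for every $a>0$.*
3. *There is $\gamma>0$ such that $\Delta_n(O_a)=O_{P_\nu}(n^{-1/2-\gamma})$ for every $a>0$.*

**Remark 3.3** When $0<\omega<\infty$, the order of accuracy depends on the confidence level. It is $n^{-1}$ beyond a fixed quantile, and polynomially worse along a subsequence at levels closer to the median. We do not locate the transition exactly. Part (iii) is compatible with $\omega=0$ (see Example 1), so $a=0$ cannot be allowed in the corollary.

### 3.3 Comparison with Efron's bootstrap

For an i.i.d. sample, let $\Delta_n^{E}(I)$ be the maximal error on $I$ of Efron's bootstrap for the distribution function of Student's statistic. The sample variance is taken with divisor $n$.

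**Theorem 3.4** *Let the $X_i$ be i.i.d. with support $\{0,1,\beta\}$, where $\beta$ is irrational with convergents $p_k/q_k$. For every $a>0$ there are integers $n_k\asymp|\beta-p_k/q_k|^{-2}$ such that $q_k\sqrt{n_k}\,\Delta^E_{n_k}(O_a)$ is bounded away from zero in probability. In particular, so is $n_k^{3/4}\Delta^E_{n_k}(O_a)$.*

## 4 Illustrative examples

The following criterion is convenient. Suppose that $(f(\mathcal B_1),\ell_1)$ takes values $(u_j,k_j)$, $j=0,1,2$, with positive probability. Put $y_j=k_0u_j-k_ju_0$. Eliminating $\theta$ gives
$$\langle ty_1/2\pi\rangle+\langle ty_2/2\pi\rangle\le C\,d(t). \tag{5}$$
If $y_1\neq0$ and $q$ is the integer nearest to $ty_1/2\pi$, then $\langle qy_2/y_1\rangle\le C'd(t)$. Hence $\omega=0$ as soon as $\langle qy_2/y_1\rangle\ge e^{-o(q^2)}$. This holds whenever $y_2/y_1$ is irrational and not a Liouville number.

### 4.1 Example 1: three states

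Take the state space $\{0,1,\beta\}$, with all transition probabilities positive, $A=\{0\}$ and $f(x)=x$. Assumption $\mathcal H_1$ is clear, and one of the loops at $1$ and $\beta$ gives $\mathcal H_2$.

Apply (5) to the blocks $(0)$, $(1,0)$, $(\beta,0)$, and take $\theta=0$ for the reverse inequality. This gives $d(t)\asymp\langle t/2\pi\rangle+\langle t\beta/2\pi\rangle$, so
$$\omega=\frac1{4\pi^2}\limsup_{q\to\infty}\frac{\log(1/\langle q\beta\rangle)}{q^2}.$$
Every value in $[0,\infty]$ occurs, as one sees by prescribing the growth of $\log q_{k+1}$ relative to $q_k^2$.

Independent samples are a special case, so the two bootstraps can be compared on the same data. Each is measured against the law of its own studentized mean, on $O_a$ with $a>0$.

- For $\beta=\sqrt2$, the RBB error is $O_P(n^{-1})$. Efron's error is at least of order $n^{-3/4}$ along a subsequence.
- For a Liouville number with $q_{k+1}\asymp e^{q_k}$, the RBB error is still $O_P(n^{-1})$. Efron's error is at least of order $1/(\sqrt n\log n)$ along a subsequence. Theorem 3.2(iii) also applies to this $\beta$.

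### 4.2 Example 2: a discrete queue

Let $X_{i+1}=(X_i+\varepsilon_{i+1})_+$, with i.i.d. steps satisfying $P(\varepsilon_i=1)=1-P(\varepsilon_i=-1)\in(0,1/2)$. Take $X_0=0$ and $A=\{0\}$. For $f(x)=x$ and for $f(x)=\sqrt x$, exponential moments of $\tau_A$ give $\mathcal H_1$. A loop $k\to k+1\to k$ with $k$ large gives $\mathcal H_2$.

For the mean queue length, $f(x)=x$, Theorem 3.2(ii) shows that the RBB is not second order correct on any interval. For $f(x)=\sqrt x$, the blocks $(0)$, $(1,0)$, $(1,2,1,0)$ give $y_2/y_1=2+\sqrt2$. The error is then $O_P(n^{-1})$ on $O_a$ for every $a>0$.

## 5 Proofs

Constants $c,C$ may change from line to line, and $n$ is always taken sufficiently large.

### 5.1 Uniform renewal estimates

We treat the sampling law and the bootstrap law together. A *scheme* consists of i.i.d. pairs $(\xi_j,\ell_j)$ with a law $G$ on $\mathbb R\times\{1,2,\dots\}$, and an independent integer delay $\tau\ge0$. Given $K\ge1$, call it *regular* if
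$$E\xi=0,\quad E\xi^2\ge K^{-1},\quad E(\xi^8+\ell^8)\le K,\quad |\xi|+\ell\le2n^{1/4},$$
$$\tau\le n/4,\quad E\tau\le K,\quad \|1-e^{i\theta\ell}\|\ge|\theta|/K\ \text{ for }|\theta|\le\pi .$$
In this subsection the scheme is regular, the quantities (1) refer to $G$, and estimates are uniform for fixed $K$.

Let $N=\max\{k:\tau+\ell_1+\dots+\ell_k\le n\}$. For a function $h$ of $(\xi,\ell)$, write $\Sigma h=\sum_{j\le N}h(\xi_j,\ell_j)$. Put
$$L=\Sigma\ell,\quad R=n-L,\quad S=\Sigma\xi,\quad Q=\sum_{j\le N}(\xi_j-S\ell_j/L)^2,\quad T=S/\sqrt Q .$$
Then $R\le n/3$. The functions
$$z_1=\xi/\sigma,\quad z_2=z_1^2-\ell-2bz_1,\quad z_3=(z_1-b)\ell,\quad z_4=\ell^2-\ell\,E\ell^2/\alpha$$
are centred, with $\|z_j\|_4\le C$ and $|z_j|\le C\sqrt n$. Moreover $Ez_1^2=\alpha$ and $E(z_1z_2)=\alpha\kappa$. Set $Z_j=\Sigma z_j/\sqrt n$ and $|Z|=\max_j|Z_j|$. Expanding the square gives
$$Q/\sigma^2=L+\sqrt nZ_2-\frac{2nZ_1Z_3}{L}+\frac{nZ_1^2}{L^2}\Big(\sqrt nZ_4+\frac{L\,E\ell^2}{\alpha}\Big). \tag{6}$$

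For complex $h$, let $J(w)=1-Ee^{h+w\ell}$, which is a polynomial in $e^w$. Define $r_m(h)$ by $1/J(w)=\sum_{m\ge0}r_m(h)e^{mw}$ for $\operatorname{Re}w$ sufficiently negative. Summing over the values of $N$ gives
$$E[e^{\Sigma h};R=k]=\pi_k\,r_{n-k}(h),\qquad \pi_k=P(\tau\le k<\tau+\ell). \tag{7}$$
Here $\sum_k\pi_k=\alpha$, $\sum_kk\pi_k\le C$, and $\pi_k=0$ for $k>n/3$.

**Lemma 5.1** *Let $h=g+i\eta$, where $\eta$ is real and $g$ is $0$ or one of the $\pm z_j/\sqrt n$. Let $n/2\le m\le n$.*

*(a) If $\min_\theta\|1-e^{i(\eta+\theta\ell)}\|^2\ge64K(\log n)/n$, then $|r_m(h)|\le n^{-3}$.*

*(b) If $E\eta=0$ and $\varepsilon=\|h\|_4\le n^{-2/5}$, then*
$$r_m(h)=\frac{e^{-m\zeta}}{\alpha+E(\ell h)+O(\varepsilon^2)}+O(e^{-\sqrt n}),$$
*where $\zeta$ does not depend on $m$ and*
$$-\zeta=\frac{Eh^2}{2\alpha}+\frac{Eh^3}{6\alpha}-\frac{Eh^2\,E(\ell h)}{2\alpha^2}+O(\varepsilon^4).$$

**Proof.** (a) Put $\delta^2=64K(\log n)/n$, $u=\delta^2/(8\alpha)$ and $B=e^{g+u\ell}-1$. Then $EB\le\delta^2/8+C/n$ and $\|B\|\le C/\sqrt n$. For real $\theta$, let $V=e^{i(\eta+\theta\ell)}$ and $D=\|1-V\|\ge\delta$. We have
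$$J(u+i\theta)=E(1-V)-EB+E\{(1-V)B\}.$$
Since $n\delta^2\to\infty$,
$$\operatorname{Re}J(u+i\theta)\ge D^2/2-\delta^2/8-C/n-CD/\sqrt n\ge\delta^2/4 .$$
By the minimum principle in the variable $e^w$, $J$ has no zero with $\operatorname{Re}w\le u$. Cauchy's inequality and $\alpha\le K$ give $|r_m|\le4\delta^{-2}e^{-mu}\le n^{-3}$.

(b) Work in the half-strip $\operatorname{Re}w\le u:=n^{-2/5}$, $|\operatorname{Im}w|\le\pi$. There $\operatorname{Re}(h+w\ell)\le C$, so Taylor remainders of the exponential are bounded by constant multiples of the corresponding powers.

Let $J_0(w)=1-Ee^{w\ell}$. We first check that $|J_0(w)|\ge c\min(|w|,1)$. For $|w|\le c_0$, with $c_0$ small, this follows from $J_0(w)=-\alpha w+O(|w|^2)$. Now let $|w|>c_0$, and take $c_1$ small relative to $c_0$. If $\operatorname{Re}w\le-c_1$, then $|Ee^{w\ell}|\le e^{-c_1}$. Otherwise $|\operatorname{Im}w|\ge c_0/2$, and $\operatorname{Re}J_0(w)\ge c_0^2/(8K^2)-Cc_1\ge c$.

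Since $Eh=0$,
$$|J-J_0|\le|E(e^h-1)|+\|e^h-1\|\,\|e^{w\ell}-1\|\le C\varepsilon^2+C\varepsilon\min(|w|,1).$$
This is at most $|J_0|/2$ when $|w|\ge C'\varepsilon^2$. By Rouché's theorem, $J$ has exactly one zero $\zeta$ in the half-strip. It is simple, and $\zeta=O(\varepsilon^2)$. Also $|J|\ge cu$ on $\operatorname{Re}w=u$. The residue theorem yields
$$r_m=\frac{e^{-m\zeta}}{E(\ell e^{h+\zeta\ell})}+O(u^{-1}e^{-mu}).$$
The denominator is $\alpha+E(\ell h)+O(\varepsilon^2)$. Finally, expanding $J(\zeta)=0$ gives
$$\alpha\zeta+\tfrac12Eh^2+\zeta E(\ell h)+\tfrac16Eh^3=O(\varepsilon^4),$$
and the formula for $\zeta$ follows. ∎

By (7) and part (b), $ER\le C$ and $Ee^{\pm Z_j}\le C$. Hence the event $\Omega=\{|Z|\le\log^2n\}$ satisfies $P(\Omega^c)\le Ce^{-\log^2n}$. On $\Omega$, (6) gives
$$T=\frac{Z_1}{1+Z_2/(2\sqrt n)+\varrho},\qquad|\varrho|\le\frac{C(R+|Z|^2)}{n}, \tag{8}$$
with a denominator in $[1/2,2]$. In particular, on $\Omega$,
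$$T=Z_1-\frac{Z_1Z_2}{2\sqrt n}+O\Big(\frac{(1+R)\log^6n}{n}\Big). \tag{9}$$

**Proposition 5.2** *Fix $c_2>0$. Let $|x|\le\log n$, $y=z_1-xz_2/(2\sqrt n)$ and $\Lambda=c_2n/(1+|x|)$. Suppose that*
$$\min_\theta\|1-e^{i(\lambda y/\sqrt n+\theta\ell)}\|^2\ge64K\frac{\log n}{n}\quad\text{for }\log n\le|\lambda|\le\Lambda . \tag{10}$$
*Then $P(T\le x)$ has the expansion (3), with a remainder constant depending only on $K$ and $c_2$.*

**Proof.** *The linear statistic.* Put $Y=\Sigma y/\sqrt n$ and
$$\sigma_x^2=Ey^2/\alpha,\qquad b_x=E(\ell y)/\alpha,\qquad\kappa_x=Ey^3/\alpha-3\sigma_x^2b_x .$$
Then $\sigma_x^2=1-x\kappa/\sqrt n+O(x^2/n)$, while $b_x-b$ and $\kappa_x-\kappa$ are $O(|x|/\sqrt n)$.

For $|\lambda|\le\log n$, apply Lemma 5.1(b) to $h=i\lambda y/\sqrt n$. We get
$$-n\zeta=-\sigma_x^2\lambda^2/2+(i\lambda)^3\kappa_x/(6\sqrt n)+O(\lambda^4/n).$$
For $k\le n/3$ this implies $|e^{-(n-k)\zeta}-e^{-n\zeta}|\le Ck\lambda^2e^{-\lambda^2/8}/n$. Summing (7) over $k$ gives
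$$Ee^{i\lambda Y}=e^{-\sigma_x^2\lambda^2/2}\Big\{1+\frac{(i\lambda)^3\kappa_x/6-i\lambda b_x}{\sqrt n}\Big\}+O\Big(\frac{\lambda^2+\lambda^6}{n}e^{-\lambda^2/8}+e^{-\sqrt n}\Big).$$
The main term is the Fourier–Stieltjes transform of
$$\mathcal E(u)=\Phi(u/\sigma_x)-\frac{\phi(u/\sigma_x)}{\sqrt n}\Big\{\frac{\kappa_x}{6\sigma_x^3}\Big(\frac{u^2}{\sigma_x^2}-1\Big)-\frac{b_x}{\sigma_x}\Big\}.$$
For $|\lambda|\le1/n$, both transforms are $1+O(|\lambda|)$, since $E|Y|\le C$. For $\log n\le|\lambda|\le\Lambda$, both are $O(n^{-3})$, by (10) and Lemma 5.1(a).

Let $U$ be independent of the scheme, with density proportional to $(\sin(u/4)/u)^4$. It is symmetric with finite variance, and its characteristic function vanishes outside $[-1,1]$. Fourier inversion gives
$$P(Y+U/\Lambda\le x)=E\,\mathcal E(x-U/\Lambda)+O(n^{-1})=\mathcal E(x)+O(n^{-1}),$$
where the last step uses symmetry and $\Lambda^{-2}=O(n^{-1})$. Since $x/\sigma_x=x+\kappa x^2/(2\sqrt n)+O(|x|^3/n)$, the value $\mathcal E(x)$ has the form (3). The Gaussian factor absorbs all powers of $x$ in the remainder.

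*The nonlinear remainder.* For each $k$, consider the positive measure
$$M_k(du)=E\Big[\sum_{j=1}^4(e^{Z_j}+e^{-Z_j});\ R=k,\ Y\in du\Big].$$
Apply Lemma 5.1 to $h=(\pm z_j+i\lambda y)/\sqrt n$. For $|\lambda|\le\log n$ we have $-n\operatorname{Re}\zeta\le C-\sigma_x^2\lambda^2/2$. For larger $|\lambda|\le\Lambda$, part (a) applies. Hence
$$|\widehat M_k(\lambda)|\le C\pi_k(e^{-\lambda^2/8}+n^{-3}),\qquad|\lambda|\le\Lambda .$$
Esseen's (1968) inequality states that $M([x-\delta,x+\delta])\le C\delta\int_{|\lambda|\le1/\delta}|\widehat M(\lambda)|\,d\lambda$ for every finite positive measure $M$. Therefore
$$P(|Z|\ge r,\ R=k,\ |Y-x|\le\delta)\le Ce^{-r}\pi_k\delta\qquad(\delta\ge1/\Lambda). \tag{11}$$

The event $\Omega\cap\{|U|\le\sqrt n\}$ has probability $1-O(n^{-1})$. Suppose that it occurs, and that exactly one of $\{T\le x\}$ and $\{Y+U/\Lambda\le x\}$ holds. By (8), $Y$ lies between $x+x\varrho$ and $x-U/\Lambda$. Since the denominator in (8) is at least $1/2$, this forces $|Z_1|\ge|x|/2-1$.

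With $r=\lfloor|Z|\rfloor$ and $R=k$, we thus have $1+|x|\le3(2+r)$ and
$$|Y-x|\le\delta:=C(1+r)^3(1+k+|U|)/n .$$
For such $r$, and $C$ large, $\delta\ge1/\Lambda$. Condition on $U$ and apply (11). The two events differ with probability at most
$$O(n^{-1})+\frac Cn\sum_{r,k}e^{-r}(1+r)^3\pi_k(1+k+E|U|)=O(n^{-1}).\qquad∎$$

### 5.2 Reduction to regular schemes

In Subsections 5.2–5.4 we assume $\mathcal H_1$ and $\mathcal H_2$. Unmarked coefficients now refer to $F$, and those of another law $G$ carry a subscript. Put
$$D_G(t,s)=\min_\theta\|1-e^{i(t\xi+s\xi^2+\theta\ell)}\|_{L^2(G)},\qquad D=D_F .$$
The next lemma is the only place where the Markov property inside a block is used.

**Lemma 5.3** *There are $c_3>0$ and $s_0\in(0,1]$ such that $D(t,s)\ge c_3|s|$ for all $t\in\mathbb R$ and $|s|\le s_0$.*

**Proof.** Condition on $\{\rho<\tau_A\}$, and let $p>0$ be its probability. Given $X_\rho$, the pairs $(\xi',\rho)$ and $(\xi'',\tau_A-\rho)$ are independent. Given $X_\rho$, draw two independent copies of each pair.

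Joining the $j$-th first part to the $k$-th second part produces a pair with the conditional law of $(\xi,\ell)$. Let $\eta_{jk}$ be the corresponding value of $t\xi+s\xi^2+\theta\ell$. Then
$$\eta_{11}-\eta_{12}-\eta_{21}+\eta_{22}=s\Xi,\qquad\Xi=2(\xi_1'-\xi_2')(\xi_1''-\xi_2'').$$
By (2), $\|1-e^{is\Xi}\|\le4p^{-1/2}D(t,s)$. By $\mathcal H_2$, $P(M^{-1}\le|\Xi|\le M)>0$ for some $M\ge1$. So the left side is at least $c|s|$ when $|s|\le1/M$. ∎

In particular, $\xi^2$ is not almost surely a linear combination of $\xi$ and $\ell$. Hence $\sigma>0$ and $Ez_2^2>0$.

We use two schemes.

- In the *truncated scheme*, $G$ is the law of $(\xi-m\ell,\ell)$ given $|\xi|+\ell\le n^{1/4}$, where $m$ centres the first coordinate. The delay has the law of $\tau_A$ given $\tau_A\le n/4$.
- In the *bootstrap scheme*, $G$ is the empirical law of the observed $(\xi_j-m\ell_j,\ell_j)$, with $m=\mu_n-\mu(f)$, and $\tau=0$. Its statistic $T$ has distribution function $H_{RBB}$.

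For either scheme, put $\Gamma=\sqrt n(\sigma_G-\sigma)$.

**Lemma 5.4** *There are a constant $K$ and events $\mathcal A_n$ with $P_\nu(\mathcal A_n)\to1$ such that the following hold.*

*(a) The truncated scheme and, on $\mathcal A_n$, the bootstrap scheme are regular. Their joint moments of order at most four are within $n^{-1/2}\log n$ of those of $F$, and*
$$D_G(t,s)\ge D(t,s)/4-C\sqrt{(\log n)/n}\qquad(|t|\le n,\ |s|\le s_0). \tag{12}$$

*(b) These moment differences are $O(n^{-1})$ for the truncated scheme and $O_P(n^{-1/2})$ for the bootstrap scheme. For the latter, $\Gamma$ has a nondegenerate normal limit.*

*(c) The statistic $T$ of the truncated scheme can be coupled with $T_n$ so that $P(|T_n-T|>1/n)=O(n^{-1})$.*

**Proof.** By $\mathcal H_1$, $E[(|\xi|+\ell)^j;|\xi|+\ell>n^{1/4}]=O(n^{-(8-j)/4})$ for $0\le j\le4$. This gives $m=O(n^{-7/4})$ and the moment estimates for the truncated scheme.

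Outside an event of probability $O(n^{-1})$, the delay and the first $n+1$ blocks satisfy the truncation conditions. Recentring leaves $Q$ unchanged. So $T_n=T+mL/\sqrt Q$, which is $T+O(n^{-5/4})$ on $\Omega$. This proves (c).

The number of observed blocks is almost surely equivalent to $n/\alpha$. The strong law gives bounded empirical eighth moments and $\max_{j\le n}(|\xi_j|+\ell_j)=o(n^{1/8})$. Kolmogorov's maximal inequality gives the $O_P(n^{-1/2})$ estimates. Identity (6), applied to the data, gives $\Gamma=\sigma Z_2/2+o_P(1)$. By Anscombe's theorem its limit is $\mathcal N(0,\sigma^2Ez_2^2/(4\alpha))$. This proves (b).

By aperiodicity, some finite set of possible block lengths has greatest common divisor one. Their probabilities stay bounded below in both schemes, with probability tending to one. Write $1$ as an integer combination of these lengths. The triangle inequality then gives $|1-e^{i\theta}|\le C\|1-e^{i\theta\ell}\|_{L^2(G)}$, which completes the proof of regularity.

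It remains to prove (12). Let $u=|1-e^{i(t\xi+s\xi^2+\theta\ell)}|^2\in[0,4]$, and let $u_j$ be its value on the $j$-th block. Convexity gives $Ee^{-u/4}\le e^{-Eu/8}$, so
$$P\Big(\sum_{j\le k}u_j\le\frac k2Eu-24\log n\Big)\le n^{-6}.$$
Take a union bound over $k\le n$ and over a grid of mesh $1/n$ in $[-n,n]\times[-1,1]\times[-\pi,\pi]$, which has $O(n^4)$ points. The function $u$ is Lipschitz in $(t,s,\theta)$ with constant $2(|\xi|+\xi^2+\ell)$. Hence, with probability tending to one, its empirical mean is at least $Eu/2-C(\log n)/n$ on the whole box. The same bound holds for the conditioned law, since truncation removes mass $O(n^{-2})$.

Finally, replace $\xi$ by $\xi-m\ell$, where we may assume $|m|\le n^{-1/4}$. The change in $t\xi$ is absorbed in $\theta$. The change in $s\xi^2$ has norm at most $C|s|n^{-1/4}$, which is at most $D(t,s)/4$ by Lemma 5.3. Taking square roots and using (2) gives (12). ∎

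### 5.3 Proof of Theorem 3.1

First, $d(t)\ge c|t|$ near zero. Otherwise there are $t_j\to0$ and $|\theta_j|\le\pi$ with $\|1-e^{i(t_j\xi+\theta_j\ell)}\|=o(|t_j|)$. By (2) and aperiodicity, $\theta_j=O(t_j)$. Along a subsequence $\theta_j/t_j\to r$, and Fatou's lemma gives $\xi+r\ell=0$ a.s. Taking means gives $r=0$, which contradicts $\sigma>0$.

Since $\omega<\infty$ and $d(mt)\le m\,d(t)$, the function $d$ vanishes only at zero. By continuity, for each $\omega'>\omega$ there is $c>0$ with
$$d(t)\ge c\min(|t|,1)\,e^{-\omega't^2}\qquad(t\in\mathbb R). \tag{13}$$

We check (10) for both schemes. Up to a multiple of $\ell$, the variable $\lambda y/\sqrt n$ equals $t\xi+s\xi^2$, where
$$t=\frac{\lambda(1+xb_G/\sqrt n)}{\sigma_G\sqrt n},\qquad s=-\frac{\lambda x}{2n\sigma_G^2}.$$
Choose $c_2$ so small that $|s|\le s_0$ whenever $|\lambda|\le\Lambda$. In the range of (10),
$$\frac{c\log n}{\sqrt n}\le|t|\le n,\qquad\frac{|tx|}{3\sigma\sqrt n}\le|s|\le\frac{|tx|}{\sigma\sqrt n}.$$
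By (12), it suffices to prove $nD(t,s)^2\ge M\log n$, for a constant $M$ that does not depend on $\omega'$. There are two cases.

- Suppose $\omega't^2\le(\log n)/8$. By (13), $|s|=o(d(t))$ uniformly. Then (2) gives
$$D(t,s)\ge d(t)-|s|\,\|\xi^2\|\ge d(t)/2\ge c\min(|t|,n^{-1/8}).$$
Thus $nD(t,s)^2\ge c\log^2n$.
- Suppose $\omega't^2>(\log n)/8$. Lemma 5.3 gives
$$nD(t,s)^2\ge\frac{c_3^2x^2\log n}{72\sigma^2\omega'}.$$
This suffices when $x^2\ge C_*\omega'$, with $C_*=72\sigma^2M/c_3^2$.

Given $a^2>C_*\omega$, choose $0<a'<a$ and $\omega'>\omega$ with $a'^2\ge C_*\omega'$. Proposition 5.2 gives (3) for both schemes, each with its own coefficients, uniformly for $a'\le|x|\le\log n$. Monotonicity of distribution functions extends this to $|x|>\log n$.

Lemma 5.4(b) and (c) now give (3) for $H_\nu$ on $O_a$. The bootstrap coefficients differ from $\kappa$ and $b$ by $O_P(n^{-1/2})$, so $\Delta_n(O_a)=O_{P_\nu}(n^{-1})$. ∎

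### 5.4 Proof of Theorem 3.2

All three parts follow from the next result.

**Proposition 5.5** *There is $C_1>0$, depending only on the chain, $\nu$, $A$ and $f$, with the following property. Along a sequence of integers $n\to\infty$, let $I_n\subset[-a_n,a_n]$ be intervals with $a_n$ bounded. Suppose that*
$$t_n=n^{o(1)},\qquad t_n|I_n|\to\infty,\qquad d(t_n)\le n^{-4},\qquad W_n:=e^{C_1t_n^2a_n^2}\le n^{1/4}.$$
*Then, for some $c>0$,*
$$P_\nu\Big(\Delta_n(I_n)\ge\frac{c}{t_nW_n\sqrt n}\Big)\to1.$$

**Proof.** We construct an oscillating test function whose expectation is large under $H_\nu$ and small under $H_{RBB}$.

*The frequency.* For a regular scheme, put $\widehat\pi(\theta)=\alpha_G^{-1}\sum_k\pi_ke^{ik\theta}$. Then $|\widehat\pi|\le1$ and $|\widehat\pi(\theta)-1|\le C|\theta|$. Fix $\theta_0>0$, depending only on $K$, with $|\widehat\pi|\ge1/2$ on $[-2\theta_0,2\theta_0]$. Let $M=\lceil2\pi/\theta_0\rceil$.

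By Dirichlet's theorem and (2), there are $t\in\{t_n,2t_n,\dots,Mt_n\}$ and $|\theta|\le\theta_0$ with $\|1-e^{i(t\xi+\theta\ell)}\|\le Mn^{-4}$ under $F$. For either scheme, put $\theta_G=\theta+tm$. Then
$$E_G|1-e^{i(t\xi+\theta_G\ell)}|\le n^{-2}.$$
For the bootstrap scheme this holds with probability tending to one, by Markov's inequality. Since $N\le n$ and $L=n-R$, it follows that
$$E|e^{itS}-e^{-in\theta_G}e^{i\theta_GR}|\le1/n. \tag{14}$$

*The test function.* Let $v^2=Ez_2^2/\alpha-\kappa^2\ge0$ and $C_1=1+M^2\sigma^2v^2/8$. Let $\psi_0$ be a smooth probability density supported in $(-1/2,1/2)$, and let $x_n$ be the midpoint of $I_n$. Define
$$\psi(x)=\psi_0\Big(\frac{x-x_n}{|I_n|}\Big)\frac{1}{\phi(x)}\exp\Big(\frac{it\sigma\kappa x^2}{2}+\frac{t^2\sigma^2v^2x^2}{8}\Big),\qquad g(x)=\psi(x)e^{it\sigma\sqrt n\,x}.$$
The function $\psi$ is $O(W_n)$, and each of its derivatives of fixed order is bounded by $W_nn^{o(1)}$.

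Write $\sigma\sqrt n=\sigma_G\sqrt n-\Gamma$, where $|\Gamma|\le C\log n$, and recall that $S=\sigma_G\sqrt nZ_1$. From (9), (14) and $ER\le C$,
$$Eg(T)=e^{-in\theta_G}E\big[e^{i\theta_GR}\,\Theta(Z_1,Z_2)\big]+O(W_nn^{-1/2+o(1)}), \tag{15}$$
where
$$\Theta(x,y)=\psi(x)\,e^{-it\Gamma x-it\sigma xy/2}\,\chi(y/\log^2n).$$
Here $\chi$ is smooth, compactly supported and equal to one on $[-1,1]$.

*Gaussian approximation.* Let $N_1,N'$ be independent standard normal variables, and put $N_2=\kappa N_1+vN'$. For $s\in\mathbb R^2$ with $|s|\le n^{1/11}$, apply Lemma 5.1(b) to $h=i(s_1z_1+s_2z_2)/\sqrt n$, with the functions $z_j$ of the scheme. By the moment estimates in Lemma 5.4(a),
$$r_{n-k}(h)=\alpha_G^{-1}Ee^{i(s_1N_1+s_2N_2)}+O\big((1+k)(1+|s|)^3n^{-1/2}\log n\big).$$
Summing in (7) gives
$$Ee^{i(\theta_GR+s_1Z_1+s_2Z_2)}=\widehat\pi(\theta_G)\,Ee^{i(s_1N_1+s_2N_2)}+O\big((1+|s|)^6n^{-1/2}\log n\big).$$
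This bound is trivial for $|s|>n^{1/11}$, so it holds for all $s$.

Integration by parts gives $\int(1+|s|)^6|\widehat\Theta(s)|\,ds\le W_nn^{o(1)}$. By Fourier inversion, the expectation on the right of (15) may therefore be replaced by $\widehat\pi(\theta_G)E\Theta(N_1,N_2)$, with an error of the same order. The cut-off $\chi$ can then be removed by a Gaussian tail bound. Finally,
$$E[e^{-it\sigma xN_2/2}\mid N_1=x]=\exp(-it\sigma\kappa x^2/2-t^2\sigma^2v^2x^2/8),$$
which cancels the exponential in $\psi$. Since $W_n\le n^{1/4}$ and $|I_n|\ge n^{-o(1)}$, we obtain
$$\frac{|Eg(T)|}{|I_n|}=|\widehat\pi(\theta_G)|\,\big|\widehat\psi_0(t|I_n|\Gamma)\big|+o(1). \tag{16}$$

*Comparison of the two laws.* For the truncated scheme, $\Gamma=O(n^{-1/2})$ and $|\theta_G|\le2\theta_0$. So (16) is at least $1/2+o(1)$. The function $g$ is $O(W_n)$ and has Lipschitz constant $O(tW_n\sqrt n)$. By Lemma 5.4(c), the same lower bound therefore holds with $T_n$ in place of $T$.

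For the bootstrap scheme, $\Gamma$ has a continuous limit law and $t|I_n|\to\infty$. By the Riemann–Lebesgue lemma, (16) tends to zero in probability. Hence, with probability tending to one,
$$\frac{|I_n|}{3}\le\Big|\int g\,d(H_\nu-H_{RBB})\Big|\le\Delta_n(I_n)\int|g'|\le C\Delta_n(I_n)\,|I_n|\,t_nW_n\sqrt n .\qquad∎$$

We now deduce the theorem.

(i) Put $c_*=1/(4C_1)$, and choose a finite $\omega''<\omega$ with $4C_1a^2<\gamma\omega''$. There are arbitrarily large $t$ with $d(t)\le e^{-\omega''t^2}$. For these, take $n=\lfloor e^{\omega''t^2/4}\rfloor$, $t_n=t$, $I_n=I$ and $a_n=a$. Then $t_n\asymp\sqrt{\log n}$, and
$$t_nW_n=n^{4C_1a^2/\omega''+o(1)}=o(n^\gamma).$$
Proposition 5.5 gives (4).

(ii) We may assume that $I$ is bounded. The function $d$ vanishes at every multiple of $t_0$. Given any positive sequence $\varepsilon_n\to0$, choose multiples $t_n\to\infty$ so slowly that $W_n\le n^{1/4}$ and $\varepsilon_nt_nW_n\to0$. Then $P_\nu(\sqrt n\Delta_n(I)\ge\varepsilon_n)\to1$. As $(\varepsilon_n)$ is arbitrary, this is the assertion.

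(iii) For each $k\ge2$ choose $t\ge k$ with $d(t)\le t^{-4k}$. Take $n=\lfloor t^k\rfloor$, $t_n=t$, $a_n=t^{-1}\sqrt{\log t}$ and $I_n=[0,a_n]$. Then $t_nW_n=t^{1+C_1}=n^{o(1)}$, and $I_n\subset I$ eventually. Proposition 5.5 gives (4). ∎

### 5.5 Proof of Theorem 3.4

Student's statistic and its bootstrap version are the statistics $T$ of schemes with $\ell=1$ and $\tau=0$, so that $R=b=0$. The law $G$ is the centred true law or the centred empirical law.

With probability tending to one, both schemes are regular, and their moments of order at most four differ by $O(n^{-1/2}\log n)$. The same holds for the uncentred means $\mu_G$ and $\mu$. We work on this event.

As the support has three points, the functions $1,\xi,\xi^2$ are linearly independent. Hence $v>0$, and the bootstrap value of $\Gamma$ has a nondegenerate normal limit. For the true law, $\Gamma=0$.

*An exact resonance.* Write $p/q$ for the $k$-th convergent. For each $X\in\{0,1,\beta\}$,
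$$qX-(q\beta-p)\frac{X(X-1)}{\beta(\beta-1)}\in\mathbb Z. \tag{17}$$
Put
$$s=\frac{2\pi(q\beta-p)}{\beta(\beta-1)},\qquad t=2\pi q-s(2\mu-1),$$
$$n=n_k=\Big\lceil\Big(\frac{(a+1)t}{2\sigma s}\Big)^2\Big\rceil,\qquad x_n=\frac{2s\sigma\sqrt n}{t}.$$
Then $n\asymp|\beta-p/q|^{-2}$ and $t\asymp q\to\infty$. Since $|q\beta-p|\le1/q$, we have $t=O(n^{1/4})$ and $s=O(n^{-1/4})$. Treating the two signs of $s$ separately, we may assume that $x_n\to x_0$, where $|x_0|=a+1$.

Multiply (17) by $2\pi$ and sum over the $n$ draws of either scheme. This gives
$$\{t-2s(\mu_G-\mu)\}S\equiv s\sigma_G^2\sqrt n\,Z_2+\text{const}\pmod{2\pi},$$
where the constant depends only on $G$ and $k$. Hence, uniformly on $\Omega$,
$$tS\equiv t\sigma x_nZ_2/2+\text{const}+o(1).$$
Put $V=t(Z_1-x_n)$. By (9), uniformly on $\Omega$, we have $t(T-x_n)=V+o(1)$ and
$$t\sigma\sqrt n\,T\equiv\text{const}-\sigma VZ_2/2-\Gamma V+o(1)\pmod{2\pi}. \tag{18}$$

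*A local limit.* We use the Berry–Esseen theorem of Sazonov (1968). For i.i.d. centred vectors in $\mathbb R^2$ with identity covariance and third absolute moment $m_3$, the normal approximation to the normalized sum has error at most $Cm_3/\sqrt n$ on convex sets.

Let $(N_1,N_2)$ be as in Subsection 5.4. For both schemes, the laws of $(Z_1,Z_2)$ and $(N_1,N_2)$ differ on rectangles by $O(n^{-1/2}\log n)=o(1/t)$. Therefore the finite measures $tP((V,Z_2)\in\cdot)$, restricted to $[-2,2]\times\mathbb R$, converge weakly to
$$\phi(x_0)\,du\otimes\mathcal N(\kappa x_0,v^2).$$

*Conclusion.* With $\psi_0$ as before, take
$$\psi(u)=\frac{\psi_0(u)}{\phi(x_0)}\exp\Big(\frac{i\sigma\kappa x_0u}{2}+\frac{\sigma^2v^2u^2}{8}\Big),\qquad g(x)=\psi(t(x-x_n))\,e^{it\sigma\sqrt n\,x}.$$
On $\Omega\cap\{|V|>2\}$, both $g(T)$ and $\psi(V)$ vanish. Also $tP(|V|\le2)=O(1)$ and $tP(\Omega^c)\to0$. Thus (18) and the weak convergence give, uniformly for bounded $\Gamma$,
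$$t\,|Eg(T)|=|\widehat\psi_0(\Gamma)|+o(1).$$
For the true law, the right side tends to one.

The function $g$ is eventually supported in $O_a$, and $\int|g'|\le C\sqrt n$. Integration by parts therefore yields
$$Ct\sqrt n\,\Delta_n^E(O_a)\ge1-|\widehat\psi_0(\Gamma)|+o_P(1),$$
where $\Gamma$ now takes its bootstrap value. Since $|\widehat\psi_0(u)|<1$ for $u\ne0$, the right side converges in law to a strictly positive variable. Both assertions follow, because $t\asymp q_k=O(n_k^{1/4})$. ∎
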